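# A short proof of the local error estimate for the conjugate gradient-boundary element method in distributed optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the local error estimate of Li and Liu for a control problem governed by the Helmholtz equation on a polygon, at a non-resonant wave number. As in their analysis, the two algorithms agree before the step, and quadrature and series truncation errors are excluded. The error of the step is a multiple of the search direction. By symmetry, this multiple is controlled by the $L^2$ error of a single boundary element solution. For elements of degree $l$ and a state flux in $H^{l+1}$, one inequality gives the order $h^{l+3/2}$ in $H^1$, $L^2$ and $L^\infty$, without coercivity of the boundary integral operator. If the costate flux is also in $H^{l+1}$, the order on fine meshes is $h^{2l+3}$. Two examples show that exact inner products are needed and that the $H^1$ constant must depend on the data.

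*Keywords:* Optimal control; Conjugate gradient method; Helmholtz equation; Boundary element method; Local error estimate

## 1. Introduction

Boundary elements are attractive for elliptic control problems because each linear system has unknowns on the boundary only. In the article by B. Li and S. Liu (see [6]), the conjugate gradient method (CGM) is combined with the multiple reciprocity boundary element method (MRBEM, see [8]) to compute a distributed control. The later articles by G. Of, T.X. Phan and O. Steinbach (see [9]) and by N. Yan (see [12]) apply boundary elements to boundary control. Symmetry of the discretization, which is our main tool, is also important in [9].

The problem considered in [6] is

$$\min_u\ \frac12\|y-y_z\|^2+\frac\gamma2\|u\|^2,\tag{1.1}$$

$$\Delta y+k^2y=f+u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma=\partial\Omega.\tag{1.2}$$

Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon, $f,y_z\in L^2(\Omega)$, $\gamma>0$ and $k\in\mathbb R$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Throughout, $k^2$ is not a Dirichlet eigenvalue of $-\Delta$, since otherwise (1.2) does not define a state.

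The main result of [6], Theorem 5.2, compares one step of the continuous algorithm with one step of the discrete algorithm, starting from the same control, gradient and direction. It states that

$$\|u^{(i+1)}-u_h^{(i+1)}\|_{H^1(\Omega)}\le Ch^{l+\frac32}\big\{\|\sigma^{(i)}\|_{H^{l+1}(\Gamma)}+\|\tilde\sigma^{(i)}\|_{H^{l+1}(\Gamma)}\big\},\tag{1.3}$$

where $\sigma^{(i)}$ and $\tilde\sigma^{(i)}$ are the fluxes of the auxiliary state and costate, and $C$ is independent of $h$. As in the error analysis of [6], we take integrals and inner products to be exact. The implementation in [6] uses nodal sums for the inner products, and for that variant (1.3) is false (Example 6.1).

The only earlier argument for (1.3) known to us is the original one. It follows the error through two boundary densities, two potentials and two gradients before reaching the control. Two of its steps need further justification: [6, (5.18)] treats the discrete gradient as the exact gradient at the discrete control, and [6, (5.19)] omits the difference of the step lengths.

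We observe that the difference of the step lengths accounts for the whole error. Moreover, a step length depends on the solver only through the $L^2$ norm of the auxiliary state. Consequently no estimate is needed for the costate, for the gradients, for a boundary equation with perturbed data, or for a potential in $H^1$.

The other ingredients are adapted from classical work. Discretizing only the solution operator is the viewpoint of M. Hinze (see [3]). Lemma 5.1 follows the Galerkin theory of G.C. Hsiao and W.L. Wendland (see [4]) and absorbs a compact term in the manner of A.H. Schatz (see [10]). The doubling of the order is an Aubin–Nitsche argument (see [5]).

Sections 2–4 set out the optimality system and the two algorithms. Section 5 contains the proof. Section 6 gives the two examples, and Section 7 concludes.

## 2. Optimality system

For $v\in L^2(\Omega)$, let $Sv\in H_0^1(\Omega)$ solve $(\Delta+k^2)Sv=v$. The operator $S$ is bounded and symmetric on $L^2(\Omega)$. Each $Sv$ is a bounded function, as is every $w\in H_0^1(\Omega)$ with $\Delta w\in L^2(\Omega)$ in two dimensions (see [1, Theorem 8.16]).

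After the substitution $y=S(f+u)$, the cost (1.1) is a strongly convex quadratic function of $u$. Its unique minimizer is the zero of its gradient, that is, the solution of

$$(\gamma I+S^2)u=S(y_z-Sf).\tag{2.1}$$

## 3. Conjugate gradient algorithm

As in [6, Section 5], the iteration for (2.1) starts from zero.

**Algorithm 1** (CGM).

*Step 1.* Set $u^{(0)}=0$, $g^{(0)}=s^{(0)}=S(Sf-y_z)$ and $i=0$.

*Step 2.* Stop if $\|g^{(i)}\|^2\le\varepsilon\|g^{(0)}\|^2$, where $\varepsilon\ge0$ is given. Otherwise compute the auxiliary state $y_1^{(i)}=Ss^{(i)}$, the costate $p_1^{(i)}=-Sy_1^{(i)}$, and

$$\tilde g^{(i)}=\gamma s^{(i)}-p_1^{(i)},\qquad \rho_i=\frac{\|g^{(i)}\|^2}{(\tilde g^{(i)},s^{(i)})}.$$

*Step 3.* Set

$$u^{(i+1)}=u^{(i)}-\rho_is^{(i)},\qquad g^{(i+1)}=g^{(i)}-\rho_i\tilde g^{(i)},\qquad s^{(i+1)}=g^{(i+1)}+\frac{\|g^{(i+1)}\|^2}{\|g^{(i)}\|^2}s^{(i)}.$$

Increase $i$ and return to Step 2.

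All directions lie in the range of $S$, and hence in $H^1(\Omega)\cap L^\infty(\Omega)$. We also recall (see [2]) that

$$(g^{(i)},s^{(i)})=\|g^{(i)}\|^2,\qquad\text{and so}\qquad\|g^{(i)}\|\le\|s^{(i)}\|.\tag{3.1}$$

Indeed, the identity is clear for $i=0$. If it holds for $i$, the choice of $\rho_i$ gives $(g^{(i+1)},s^{(i)})=0$, which implies it for $i+1$.

## 4. Conjugate gradient-boundary element algorithm

### 4.1. MRBEM formulations

The multiple reciprocity kernel is

$$E(r)=-\frac1{2\pi}\sum_{j=0}^\infty\frac{(-k^2r^2)^j}{4^j(j!)^2}\Big(\ln r-\sum_{m=1}^j\frac1m\Big).\tag{4.1}$$

It satisfies $(\Delta+k^2)E=-\delta$. In [6] the series is cut off and the remainder is neglected. We use the full series, and treat finite sums in Remark 5.1.

Let $H=H^{-1/2}(\Gamma)$, and define

$$Nv(x)=\int_\Omega E(|x-\xi|)v(\xi)\,d\xi,\qquad K\tau(x)=\int_\Gamma E(|x-\eta|)\tau(\eta)\,d\Gamma_\eta,$$

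$$b(\sigma,\tau)=\int_\Gamma\int_\Gamma E(|x-\eta|)\sigma(\eta)\tau(x)\,d\Gamma_\eta\,d\Gamma_x.$$

The operator $N$ is symmetric on $L^2(\Omega)$. It is bounded into $H^1(\Omega)$, because $E$ and its gradient are locally integrable. The operator $K:H\to L^2(\Omega)$ is the adjoint of $v\mapsto Nv|_\Gamma$, so it is bounded too. For the flux $\sigma=\partial_nSv\in H$, Green's representation formula and its trace (see [7, Chapters 6 and 7]) read

$$Sv=K\sigma-Nv,\qquad b(\sigma,\tau)=(v,K\tau)\quad\forall\tau\in H.\tag{4.2}$$

(The volume term is printed with the opposite sign in [6, (4.3)]. That sign cancels in the two successive solves of Step 2.)

We use the standard fact that, for $R>\operatorname{diam}\Omega$, the form with kernel $\frac1{2\pi}\ln(R/r)$ in place of $E$ is bounded and coercive on $H$ (see [11, Theorem 6.23], after scaling). We take this form as the inner product $[\cdot,\cdot]$ of $H$, with norm $\|\cdot\|_H$.

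By (4.1), the two kernels differ by a $C^1$ function on $\mathbb R^2$ whose second derivatives are locally $O(1+|\ln r|)$. On $\Gamma\times\Gamma$, this difference and its first and mixed second tangential derivatives are therefore square integrable. It thus defines a bounded form on $H^{-1}(\Gamma)$, a space into which $H$ embeds compactly. Hence

$$b(\sigma,\tau)=[A\sigma,\tau],\qquad A=A^*,\qquad A-I\ \text{compact on }H.\tag{4.3}$$

### 4.2. Conjugate gradient-boundary element algorithm

Divide $\Gamma$ into segments of length at most $h$. Let $\Phi_h$ consist of the piecewise polynomials of degree at most $l$, either continuous ($l\ge1$) or discontinuous ($l\ge0$). By $H^{l+1}(\Gamma)$ we mean the continuous functions that belong to $H^{l+1}$ on each side. The discrete form of (4.2) is

$$S_hv=K\sigma_h-Nv,\qquad\sigma_h\in\Phi_h,\qquad b(\sigma_h,\tau)=(v,K\tau)\quad\forall\tau\in\Phi_h.\tag{4.4}$$

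Call the mesh *admissible* if (4.4) is solvable for every $v$. This holds whenever the stiffness matrix is invertible, and Lemma 5.1 shows that it holds for all fine meshes.

On an admissible mesh, let $\sigma_h$ and $\mu_h$ be densities for $v$ and $w$. Then

$$(K\sigma_h,w)=b(\mu_h,\sigma_h)=(v,K\mu_h).\tag{4.5}$$

Hence $S_hv$ does not depend on the choice of $\sigma_h$, and $S_h$ is symmetric on $L^2(\Omega)$.

**Algorithm 2** (CGM+MRBEM). On an admissible mesh, carry out Algorithm 1 with $S_h$ in place of $S$. The resulting quantities carry the subscript $h$.

## 5. Local error estimates

We need one estimate for one boundary value problem. In this section $h_0$, $c$ and $C_0$ depend only on $\Omega$, $k$ and $l$.

**Lemma 5.1.** *There are $h_0,C_0>0$ such that every mesh with $h\le h_0$ is admissible and*

$$\|Sv-S_hv\|\le C_0h^{l+\frac32}\|\sigma\|_{H^{l+1}(\Gamma)}$$

*for all $v\in L^2(\Omega)$ with $\sigma=\partial_nSv\in H^{l+1}(\Gamma)$.*

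**Proof.** Let $\Pi$ be the $L^2(\Gamma)$ projection onto $\Phi_h$. The bound $\|\phi-\Pi\phi\|_{L^2(\Gamma)}\le ch^t\|\phi\|_{H^t(\Gamma)}$ is trivial for $t=0$. It follows from elementwise polynomial interpolation for $t=1$ and $t=l+1$, and then from interpolation of spaces for $t=\frac12$. Let $Q$ be the orthogonal projection of $H$ onto $\Phi_h^\perp$. Since $\int_\Gamma(\phi-\Pi\phi)\psi=\int_\Gamma(\phi-\Pi\phi)(\psi-\Pi\psi)$ for $\psi\in H^{1/2}(\Gamma)$, we get

$$\|Q\phi\|_H\le\|\phi-\Pi\phi\|_H\le ch^{t+\frac12}\|\phi\|_{H^t(\Gamma)},\qquad t=0,\ l+1.\tag{5.1}$$

By density of $L^2(\Gamma)$ in $H$, it follows that $Q\to0$ strongly as $h\to0$.

Let $B$ be the inverse of $A$ on $(\ker A)^\perp$, extended by zero on $\ker A$. By (4.3) and the spectral theorem, $B$ is bounded, $ABA=A$, and $I-B$ is compact. We can therefore fix $h_0$ so that $Q(I-B)$ has norm at most $\frac12$ for $h\le h_0$. If $A\tau=0$, then (4.2) gives $(w,K\tau)=0$ for all $w\in L^2(\Omega)$. Thus $K$ vanishes on $\ker A$, that is, $K=KBA$.

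Let $\sigma_h$ solve (4.4), and put $e=\sigma-\sigma_h$ and $z=Ae$. By (4.2) and (4.4), $z\perp\Phi_h$. Hence $[Bz,z]=[e,z]=[Q\sigma,z]$, and

$$\|z\|_H^2=[Q\sigma,z]+[Q(I-B)z,z]\le\|Q\sigma\|_H\|z\|_H+\tfrac12\|z\|_H^2.$$

Therefore

$$\|z\|_H\le2\|Q\sigma\|_H.\tag{5.2}$$

Since $Sv-S_hv=Ke=KBz$, the estimate follows from (5.1).

Finally, the case $v=0$ shows that $K\tau=0$ for every null vector $\tau$ of the symmetric stiffness matrix. Every right-hand side in (4.4) is thus orthogonal to these null vectors, so the system is solvable. □

When $b$ is coercive, as asserted in [6], Céa's lemma replaces everything after (5.1), and no bound on $h$ is needed. Coercivity can fail, however. Already for $k=0$, we have $b(1,1)<0$ after a large enough dilation of $\Omega$.

Write $\sigma^{(i)}=\partial_ny_1^{(i)}$ and $\tilde\sigma^{(i)}=\partial_np_1^{(i)}$.

**Theorem 5.1.** *Let the mesh be admissible. Suppose that Algorithms 1 and 2 perform step $i$ with*

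$$u^{(i)}=u_h^{(i)},\qquad g^{(i)}=g_h^{(i)},\qquad s^{(i)}=s_h^{(i)},$$

*and that $\sigma^{(i)}\in H^{l+1}(\Gamma)$. Let $X$ be $H^1(\Omega)$, $L^2(\Omega)$ or $L^\infty(\Omega)$. Then*

$$\|u^{(i+1)}-u_h^{(i+1)}\|_X\le Ch^{l+\frac32}\|\sigma^{(i)}\|_{H^{l+1}(\Gamma)},\tag{5.3}$$

*with $C$ independent of the mesh. For $h\le h_0$ one may take $C=C_0\gamma^{-3/2}\|s^{(i)}\|_X/\|s^{(i)}\|$.*

**Proof.** Drop the index $i$ from $g,s,\rho,\sigma$, and put $y=Ss$ and $y_h=S_hs$. By hypothesis,

$$u^{(i+1)}-u_h^{(i+1)}=(\rho_h-\rho)s.$$

Since $S$ and $S_h$ are symmetric,

$$\rho=\frac{\|g\|^2}{\gamma\|s\|^2+\|y\|^2},\qquad\rho_h=\frac{\|g\|^2}{\gamma\|s\|^2+\|y_h\|^2}.\tag{5.4}$$

For $a>0$, the derivative of $t\mapsto(a^2+t^2)^{-1}$ has modulus at most $a^{-3}$. Taking $a=\sqrt\gamma\,\|s\|$ and using $\|g\|\le\|s\|$, we obtain

$$\|u^{(i+1)}-u_h^{(i+1)}\|_X\le\gamma^{-3/2}\frac{\|s\|_X}{\|s\|}\,\|y-y_h\|.\tag{5.5}$$

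For $h\le h_0$, Lemma 5.1 completes the proof.

Now let $h>h_0$. If $\sigma=0$, then $\sigma_h=0$ solves (4.4) and the error vanishes. Otherwise, since $0<\rho,\rho_h\le1/\gamma$, we may take $C=\|s\|_X\big/\big(\gamma h_0^{l+3/2}\|\sigma\|_{H^{l+1}(\Gamma)}\big)$. □

The choice $X=H^1(\Omega)$ gives (1.3), even without the term in $\tilde\sigma^{(i)}$. The other two choices give the companion estimates [6, (5.21) and (5.22)], the first with an extra factor $h^{1/2}$. If $\tilde\sigma^{(i)}$ is regular too, the same formulas give more.

**Theorem 5.2.** *In addition to the hypotheses of Theorem 5.1, let $h\le h_0$ and $\tilde\sigma^{(i)}\in H^{l+1}(\Gamma)$. Then*

$$\|u^{(i+1)}-u_h^{(i+1)}\|_X\le\frac{c\,\|s^{(i)}\|_X}{\gamma^2\|s^{(i)}\|^2}\,h^{2l+3}\,\|\sigma^{(i)}\|_{H^{l+1}(\Gamma)}\big\{\|\sigma^{(i)}\|_{H^{l+1}(\Gamma)}+\|\tilde\sigma^{(i)}\|_{H^{l+1}(\Gamma)}\big\}.$$

**Proof.** By (5.4) and (3.1),

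$$\gamma^2\|s\|^2|\rho-\rho_h|\le\big|\|y\|^2-\|y_h\|^2\big|\le2|(y,y-y_h)|+\|y-y_h\|^2.$$

Take $e$ and $z$ as in Lemma 5.1, with $v=s$. Formula (4.2) for the source $-y$ gives

$$(y,y-y_h)=(y,Ke)=-b(\tilde\sigma^{(i)},e)=-[Q\tilde\sigma^{(i)},z].$$

Now apply (5.1), (5.2) and Lemma 5.1. □

**Remark 5.1.** One may also read [6, (4.13)–(4.17)] as defining the continuous algorithm by (4.2) with a finite partial sum of (4.1), the same sum being used in (4.4). This presupposes that the boundary equation in (4.2) is solvable for every $v$. In that case (4.3) is unchanged, and the calculation (4.5) shows that $S$ is well defined and symmetric. We still have $Sv\in H_0^1(\Omega)$ and $\Delta Sv\in L^2(\Omega)$. Both theorems then hold with the same proofs, with the densities from (4.2) in place of the fluxes and with constants depending also on the number of terms. If only Algorithm 2 is truncated, (5.5) remains valid, but $\|y-y_h\|$ includes the truncation error.

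## 6. Examples

The following examples concern the formulation of Theorem 5.1 and are not used in its proof.

Put $L=\Delta+k^2$ and fix an admissible mesh. Given a nonzero $s\in C_c^\infty(\Omega)$, choose $f=0$ and $y_z=-Ls$. Then $Sy_z=-s$ has zero flux, so $S_hy_z=Sy_z$. Both algorithms therefore start with $u^{(0)}=0$ and $g^{(0)}=s^{(0)}=s$, and the agreement hypothesis holds at $i=0$.

**Example 6.1** (nodal sums cannot replace the inner products). Suppose that $\rho_{0,h}$ is formed from vectors of values at interior nodes, as in Step 3b of [6, Algorithm 2]. Choose $\psi\in C_c^\infty(\Omega)$ equal to $|x-x_0|^4$ near one node $x_0$ and zero near all the others. Take $s=L^2\psi$.

Then $y_1^{(0)}=L\psi$ and $p_1^{(0)}=-\psi$. Both fluxes vanish, so both discrete solves are exact and the right side of (1.3) is zero. At every node, $\tilde g_h^{(0)}=\gamma s+\psi$ equals $\gamma s$, and $s(x_0)=64\ne0$. The nodal step length is therefore $1/\gamma$, whereas $\rho_0<1/\gamma$ by (5.4). Thus the left side of (1.3) is positive.

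**Example 6.2** (the constant in (1.3) must depend on the data). Let $\Omega=(0,1)^2$ and $k=1$.

We first check that $S_h\ne S$. The operator $K$ has infinite rank, because taking traces shows that its kernel lies in the finite-dimensional space $\ker A$. Choose $v=K\tau\ne0$ orthogonal to $K\Phi_h$. Then $S_hv=-Nv$, whose trace pairs with $\tau$ to give $-\|v\|^2$, while $Sv$ has zero trace.

Since $LS=LS_h=I$, it follows that $S_h^2\ne S^2$. By polarization and density, some $w\in C_c^\infty(\Omega)$ has $\|S_hw\|\ne\|Sw\|$. Expansion in sine series shows that the fluxes of $Sw$ and $S^2w$ are smooth on each side and vanish at the corners. They therefore lie in $H^{l+1}(\Gamma)$.

Now fix a nonzero $\chi\in C_c^\infty(\Omega)$ and take

$$s_m=w+m^{-9/2}L^2(\chi\sin mx_1).$$

The two fluxes do not depend on $m$. Also $s_m\to w$ in $L^2(\Omega)$, so by (5.4) the difference $\rho_0-\rho_{0,h}$ tends to a nonzero limit. But $\|s_m\|_{H^1(\Omega)}$ grows like $m^{1/2}$. The left side of (1.3) thus tends to infinity, while $h$ and the expression in braces stay fixed. In particular, the factor $\|s^{(i)}\|_{H^1(\Omega)}/\|s^{(i)}\|$ cannot be omitted from the constant in Theorem 5.1.

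## 7. Conclusions

For a polygon and a non-resonant wave number, with quadrature and truncation errors excluded, the local estimate of Li and Liu follows from the step-length formula (5.4) and one Galerkin estimate. In particular:

(1) The single inequality (5.5) treats the $H^1$, $L^2$ and $L^\infty$ errors together. The proof needs neither convexity of $\Omega$ nor coercivity or injectivity of the boundary integral operator.

(2) A state flux in $H^{l+1}(\Gamma)$ suffices for the order $h^{l+3/2}$. When both fluxes in (1.3) have this regularity, the local error on fine meshes is $O(h^{2l+3})$.
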